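# Polynomial convergence from the signs of the excesses: dynamic coalitional games, network flows and a characterization of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planner who must match a time-varying demand, such as the coalition values of a dynamic game with transferable utilities (TU), while observing only the signs of the accumulated errors. The planner knows neither the demand nor its average, and has no spare capacity. We determine when the average error can be made to decay as a power of time. There are three main results. First, if the control set is a polytope, one parameter-free rule keeps the error at time $T$ within $O(T^{1-\gamma})$ against every feasible demand sequence. In particular, it steers the average allocations of a dynamic TU game to the core of an unknown average game at a polynomial rate. Second, if the set of feasible supplies has a curved part, every deterministic rule incurs an error of order at least $T/\log^2T$, and this is sharp for ellipsoids. Third, the best exponent $\gamma$ for any $k$-gon is of order $1/k$. It follows that a convex control set admits a polynomial rate in every network if and only if it is a polytope.

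## I. Introduction

In a dynamic TU game the values of the coalitions change over time, and a planner distributes a flow of payments among the players. The grand coalition is stable in the long run if the average payments approach the core of the average game.

Bauso, Reddy and Başar [1] recast this as a flow control problem. They also proposed an information structure in which an oracle reports only whether each accumulated excess is above or below a threshold. Their continuous-time rule perturbs a known core allocation of a known average game, and the fluctuations are assumed independent of the state. They give no rate, and leave open the case where the nominal allocation is unknown.

We ask how much the sign oracle can achieve on its own, when it is consulted at discrete instants and the values are arbitrary. There are reasons to expect little. A sign does not distinguish a negligible deficit from a huge one. Serving as many unsatisfied requests as possible can be unstable [2]. In online learning, nearly noiseless rankings of cumulative utilities force a regret that is linear up to logarithms [3].

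The answer turns out to depend on the shape of the control set. For every polytope, weighting each complaint by the logarithm of its age gives a polynomial rate. For curved sets no rule does. With numerical observations the error can be kept bounded for every convex set, so this distinction is caused entirely by the sensor.

Allocation processes based on approachability [4] go back to Lehrer [5], and robust control of network flows was developed in [6]. Online allocation without a known average game is treated in [7]. All of these use numerical observations. The closest work on binary observations is [8], which gives throughput-optimal schedulers for path and cluster-of-cliques conflict graphs with i.i.d. arrivals. Our bounds hold for every finite set of schedules and for adversarial arrivals.

The rule we analyze is of MaxWeight type [9]. Weights based on waiting times [2] and slowly growing weights [10] are both familiar in scheduling. The contributions here are the polynomial bound and its converse. The upper bound replaces a Lyapunov function by piecewise constant multipliers chosen in hindsight. Their construction borrows the notion of a gauge from Cousin's lemma in integration theory.

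Section II states the problem, and Section III puts it in flow form. Section IV presents the results, and Section V proves them. Sections VI and VII contain examples and conclusions.

**Notation.** Time intervals $[s,s')$ consist of integers. The components of a set of instants are its maximal subintervals. We write $[\xi]^+=\max(\xi,0)$, and $\mathbf e_j$ is the $j$th unit vector. The distance $\operatorname{dist}$ refers to the 1-norm. The support function of a compact convex set $P$ is $h(w)=\max_{q\in P}w^Tq$. The positive constants $c,C$ may change from line to line, and never depend on the horizon or the trajectory.

## II. Model and problem formulation

Let $N$ be a finite set of players, and let $m=2^{|N|}-1$. At each time $t=0,1,\dots$ the planner selects an allocation $a(t)\in\mathbb R^N$, and a characteristic function $v(t)\in\mathbb R^m$ is realized. The excess of coalition $S$ is
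$$\epsilon_S(t)=\sum_{s<t}\Big(\sum_{i\in S}a_i(s)-v_S(s)\Big).$$
The core $C(v)$ consists of the allocations $a$ with $\sum_{i\in S}a_i\ge v_S$ for all $S$, with equality for $S=N$. We denote averages over $[0,T)$ by $\bar a(T)$ and $\bar v(T)$.

**Assumption 1 (boundedness).** The values $v(t)$ lie in a bounded set. The allocations lie in a polytope $\mathcal A$, for instance a box.

**Assumption 2 (information).** At time $t$ the planner learns the sign of $\epsilon_N(t)$ and which proper coalitions have $\epsilon_S(t)<0$. Nothing else is observed.

The total amount by which $\bar a(T)$ violates the core constraints of $\bar v(T)$ is
$$\operatorname{viol}(T)=\frac1T\Big(|\epsilon_N(T)|+\sum_{S\ne N}[-\epsilon_S(T)]^+\Big).$$
Let $\mathcal G$ be the convex set of games whose core meets $\mathcal A$.

**Problem II.1.** Find a rule under which $\operatorname{viol}(T)$ decays as a power of $T$ whenever the games, or their conditional means, lie in $\mathcal G$. Determine which control sets allow such a guarantee.

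### A. Motivations

In the joint replenishment example of [1], the savings of a group of retailers depend on private demands. The group may be willing to say that it has been underpaid without disclosing by how much, and the demands may drift without having any average. The same information pattern arises when a warehouse has a single level switch, or when a scheduler sees only which queues are empty.

## III. Flow transformation and age dynamics

Let $U$ be a compact convex control set, $B$ a matrix with $m$ rows, and $P=BU$. The planner supplies $q(t)=Bu(t)\in P$ against a demand $v(t)$. Put
$$r(t)=v(t)-q(t),\qquad \|r(t)\|_\infty\le D .$$
The state starts at $x(0)=0$, and each coordinate is of one of three kinds:

- a *balance*, with $x_j(t+1)=x_j(t)+r_j(t)$;
- a *claim*, with $x_j(t)=[\sum_{s<t}r_j(s)]^+$;
- a *queue*, with $x_j(t+1)=[x_j(t)+r_j(t)]^+$.

The set of demands that can be met is $P^\downarrow=P-K$, where $K$ is the cone of nonnegative vectors that vanish on the balance coordinates.

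For the TU game, $U=\mathcal A$ and the rows of $B$ are the characteristic vectors of the coalitions. The grand coalition is a balance and the other coalitions are claims. Then $P^\downarrow=\mathcal G$ and $\operatorname{viol}(T)=\|x(T)\|_1/T$.

Let $\sigma_j(t)=\operatorname{sgn}x_j(t)\in\{-1,0,1\}$. A *sign rule* selects $q(t)$ as a deterministic function of $\sigma(0),\dots,\sigma(t)$. When all coordinates are balances, as in the flow model of [1], define the minimax error
$$R_P(T)=\inf_{\text{sign rules}}\ \sup_{v(0),v(1),\ldots\in P}\ \max_{t\le T}\|x(t)\|_1 .$$
The rule may depend on $P$ and $T$. If $x(t)$ itself were observed, the choice $q(t)=v(t-1)$ would keep the error bounded.

The *age* $\tau_j(t)$ equals $1$ if $\sigma_j(t)=0$ or $\sigma_j(t)\ne\sigma_j(t-1)$. Otherwise it equals $\tau_j(t-1)+1$.

**Lemma III.1.** For every coordinate,
$$|x_j(t+1)-x_j(t)|\le D,\qquad |x_j(t)|\le D\tau_j(t).\tag{1}$$
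If $\sigma_j$ has a constant value $\sigma\neq0$ on $[s,s')$, then
$$|x_j(s')|-|x_j(s)|\le\sigma\sum_{t\in[s,s')}r_j(t)+2D.\tag{2}$$

*Proof.* The first bound is immediate. It gives $|x_j(t)|\le D$ when $\tau_j(t)=1$, and the second follows by induction. In (2), the increment of $|x_j|$ equals $\sigma r_j(t)$ at every step but the last. At the last step it is at most $D\le\sigma r_j(t)+2D$. ∎

## IV. Main results

### A. Polyhedral case

Consider the following sign rule, with ties broken arbitrarily:
$$q(t)\in\arg\max_{q\in P}\ \sum_{j=1}^m\sigma_j(t)\,\log\tau_j(t)\;q_j .\tag{3}$$
For an integer $W\ge1$, let $v^{W}_i$ be the average demand over the window $[iW,(i+1)W)$. The rule does not depend on $W$, on the horizon, or on the slack $\varepsilon$ below.

**Theorem IV.1.** Let $P$ be a polytope. There are $\gamma=\gamma(P)\in(0,1/2]$ and $C=C(P,D)$ such that rule (3) has the following properties for every demand sequence and every $W$.

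i) For all $T\ge1$,
$$\|x(T)\|_1\le CWT^{1-\gamma}+W\sum_{0\le i<\lfloor T/W\rfloor}\operatorname{dist}(v_i^W,P^\downarrow).\tag{4}$$
In particular, $\|x(T)\|_1\le CT^{1-\gamma}$ if $v(t)\in P^\downarrow$ for all $t$.

ii) Suppose that, for some $\varepsilon\in(0,1]$, the 1-norm ball of radius $\varepsilon$ around every $v_i^W$ lies in $P^\downarrow$. Then, for all $j$ and all $t$,
$$\tau_j(t)\le (CW/\varepsilon)^{1/\gamma},\qquad |x_j(t)|\le D\,(CW/\varepsilon)^{1/\gamma}.$$

Part ii) says that every deficit is cleared within a time polynomial in $W/\varepsilon$. For TU games, part i) gives the following.

**Corollary IV.1.** Under Assumptions 1 and 2, rule (3) has these properties.

i) If $v(t)\in\mathcal G$ for all $t$, then $\operatorname{viol}(T)\le CT^{-\gamma}$.

ii) If the conditional mean of each $v(t)$ given the past lies in $\mathcal G$, then $\operatorname{viol}(T)=O(T^{-\gamma/4})$ with probability one. If this mean is a constant $v_{nom}$, the same bound holds for $\operatorname{dist}(\bar a(T),C(v_{nom}))$.

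iii) If $\{v(t)\}$ is stationary and ergodic with mean $v_{nom}\in\mathcal G$, then $\operatorname{dist}(\bar a(T),C(v_{nom}))\to0$ with probability one.

*Proof.* Part i) is (4) with $W=1$.

For ii), take $W=\lceil T^{2\gamma/3}\rceil$. By convexity of $\mathcal G$ and the Azuma–Hoeffding inequality, all distances in (4) are at most $T^{-\gamma/4}$, except with probability $CT\exp(-cT^{\gamma/6})$. The Borel–Cantelli lemma gives the bound on $\operatorname{viol}(T)$.

For iii), Birkhoff's theorem shows that the averages over $i$ of $\|v_i^W-v_{nom}\|_1$ converge to a random variable $Z_W$ with $\mathbb E Z_W=\mathbb E\|v_0^W-v_{nom}\|_1$. This expectation tends to zero as $W\to\infty$. By (4), $\limsup_T\operatorname{viol}(T)\le Z_W$ for every $W$, so $\operatorname{viol}(T)\to0$ almost surely.

Finally, Hoffman's bound [11] states that the distance to a nonempty polyhedron is at most a constant times the total violation of its constraints. Thus
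$$\operatorname{dist}(\bar a(T),C(v_{nom}))\le C\big(\operatorname{viol}(T)+\|\bar v(T)-v_{nom}\|_1\big).$$
The last term is almost surely $O(T^{-\gamma/4})$ in case ii), and tends to zero in case iii). ∎

In ii) and iii) the instantaneous cores may be empty. The planner knows neither $v_{nom}$ nor a point of its core.

### B. Non-polyhedral case

**Theorem IV.2.** Let $P\subset\mathbb R^m$ be compact and convex. Suppose that its support function is $C^2$, with nonzero Hessian, on some nonempty open set. Then, for all large $T$,
$$R_P(T)\ge c\,T/\log^2T .$$
If moreover $h$ is $C^2$ on $\mathbb R^m\setminus\{0\}$, then $R_P(T)=\Theta(T/\log^2T)$.

In the plane we need no regularity, and we find the order of the best exponent.

**Theorem IV.3.** Let $P\subset\mathbb R^2$ be compact and convex, and let $k\ge3$. If $P$ has at least $k$ extreme points, then
$$R_P(T)\ge c\,T^{1-52/k}.$$
If $P$ has exactly $k$ extreme points, then $R_P(T)\le C\,T^{1-1/(k+2)}$. The constants depend on $P$ and $k$.

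Thus the exponent in Theorem IV.1 cannot depend on the dimension alone. Say that $P$ *admits a polynomial rate* if $R_P(T)=O(T^{1-\gamma})$ for some $\gamma>0$.

**Corollary IV.2.**

i) A compact convex set $U$ is a polytope if and only if $BU$ admits a polynomial rate for every matrix $B$.

ii) A compact convex set $P$ that is semialgebraic, or is a subset of $\mathbb R^2$, admits a polynomial rate if and only if it is a polytope.

*Proof.* Polytopes, and hence their linear images, admit a polynomial rate by Theorem IV.1. A planar set that is not a polytope has infinitely many extreme points, so Theorem IV.3 applies to it for every $k$. Part i) now follows from Klee's theorem [12]: a compact convex set is a polytope if all its linear images in $\mathbb R^2$ are polytopes.

If $P$ is semialgebraic, so is $h$. Hence $h$ is $C^2$ on a dense open set with finitely many connected components [13]. If the Hessian vanishes on that set, then $\nabla h$ takes finitely many values there, and $P$ is their convex hull. Otherwise Theorem IV.2 applies. ∎

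### C. Connections to approachability and attainability

Consider a repeated game with bounded vector payoff $r(a,b)$, and take the nonpositive orthant as target. Blackwell's condition [4] requires, for each $w\ge0$, an action $a$ with $w^Tr(a,b)\le0$ for all $b$. Mixed actions are allowed, with payoffs evaluated in expectation.

**Theorem IV.4.** Suppose that a finite set of actions suffices for Blackwell's condition. Then a player who observes only which coordinates of the cumulative payoff are positive can keep the average payoff within $CT^{-\gamma}$ of the orthant, for some $\gamma>0$.

**Remark IV.1.** Consider $\dot x=v-Bu$, where $P$ is a polytope and $v$ takes values in a compact convex subset of its interior. Apply (3) with sampling period $\zeta$. By Theorem IV.1 ii), the state is $O(\zeta)$ for all time. Hence the origin is attainable in the sense of [14], using sampled signs alone.

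## V. Derivation of the main results

### A. A tagging lemma

For a scale $T\ge2$, define normalized weights $w_j(t)=\sigma_j(t)\log\tau_j(t)/\log T$. The next lemma replaces them by nearby vectors, called tags, that seldom change. The required accuracy may depend arbitrarily on the tag. The lemma holds for every trajectory, whatever the rule.

**Lemma V.1.** Let $g:[-1,1]^m\to(0,\infty)$ be any function. There are $\gamma=\gamma(g)\in(0,1/2]$ and $C=C(g,D)$ with the following property. Let $T\ge C$, let $J=[s,s')$ be an interval on which all ages are at most $T$, and put $E=CT^{-\gamma}(|J|+T)$. Then there are tags $\theta(t)\in[-1,1]^m$, $t\in J$, such that

(a) $\|w(t)-\theta(t)\|_\infty\le g(\theta(t))$;

(b) $\theta(t)$ changes value at most $E$ times;

(c) $\|x(s')\|_1-\|x(s)\|_1\le\sum_{t\in J}\theta(t)^Tr(t)+E$.

*Proof.* We freeze the tags of the coordinates one at a time, oldest first. Let $F\subseteq\{1,\dots,m\}$ be a set of free coordinates. Let $\eta\in[-1,1]^m$ vanish on $F$, and let $\ell\in[0,1]$. Put $X(t)=\sum_{j\in F}|x_j(t)|$.

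*Claim.* For each triple $(F,\eta,\ell)$ there are $\rho>0$, independent of $D$, and $C$ with the following property. Suppose that $T\ge C$ and that, throughout $J=[s,s')$,
$$|w_j(t)-\eta_j|\le\rho\quad(j\notin F),\qquad |w_j(t)|\le\ell+\rho\quad(j\in F).\tag{5}$$
Then, with $E=CT^{-\rho}(|J|+T^\ell)$, there are tags satisfying (a), (b) and
$$\ell\,\big(X(s')-X(s)\big)\le\sum_{t\in J}(\theta(t)-\eta)^Tr(t)+E.\tag{6}$$

The claim remains true when $\rho$ is decreased. The lemma is the case $F=\{1,\dots,m\}$, $\eta=0$, $\ell=1$.

We use induction on $|F|$. If $F=\emptyset$ or $\ell=0$, take $\theta\equiv\eta$ and $\rho=g(\eta)$. Assume now that $F\ne\emptyset$ and $\ell>0$.

*Step 1: constants.* For $z\in[0,\ell]$, let $\rho(z)$ be valid for all the triples
$$(F\setminus\{j\},\ \eta\pm z\mathbf e_j,\ z),\qquad j\in F.$$
By compactness there is a finite set $\Gamma\subset[0,\ell]$, containing $\ell$, such that the open intervals with centers $z\in\Gamma$ and radii $\rho(z)/2$ cover $[0,\ell]$. Choose an integer $M\ge3$ such that $\delta=\ell/M$ satisfies
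$$4\delta\le g(\eta),\qquad 4\delta\le\rho(z)\quad(z\in\Gamma).$$
Set $z_1=0$. For $2\le k\le M$ choose $z_k\in\Gamma$ with
$$|z_k-k\delta|\le\rho(z_k)/2,\tag{7}$$
taking $z_{M-1}=z_M=\ell$.

We prove the claim with $\rho=\delta$. Put $L=T^\delta$. Take $T$ so large that $L\ge2$ and that the finitely many inductive statements with $z\in\Gamma$ apply. The permitted error is a constant multiple of
$$E_0=|J|/L+L^{M-1}.$$

*Step 2: levels.* Let $A(t)=\max_{j\in F}\tau_j(t)$. Then $A(t+1)\le A(t)+1$, and (5) gives $A\le L^{M+1}$ on $J$. By (1),
$$X(t),\,X(t+1)\le2mD\,A(t).\tag{8}$$

For $2\le k\le M$, let $J_k$ be the union of those components of $\{t\in J:A(t)\ge L^{k-1}\}$ that contain an instant with $A\ge L^k$. Then
$$\{t\in J:A(t)\ge L^k\}\subseteq J_k\subseteq\{t\in J:A(t)\ge L^{k-1}\},$$
so the sets $J_k$ decrease with $k$. A component of $J_k$ that does not start at $s$ has length at least $L^k-L^{k-1}\ge L^k/2$. Hence $J_k$ has at most $1+2|J|/L^k$ components.

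Let the level $k(t)$ be the largest $k$ with $t\in J_k$, or $1$ if there is none. Then
$$L^{k(t)-1}\le A(t)\le L^{k(t)+1}.\tag{9}$$

*Step 3: changes of level cost little.* We show that
$$\ell\,\big(X(s')-X(s)\big)=\sum_{t\in J}z_{k(t)}\big(X(t+1)-X(t)\big)+O(E_0).\tag{10}$$
We have
$$\ell-z_{k(t)}=\sum_{k=2}^{M-1}(z_k-z_{k-1})\,\mathbf 1[t\notin J_k].$$
It therefore suffices to bound, for each $2\le k\le M-1$, the sum of $X(b')-X(b)$ over the components $[b,b')$ of $J\setminus J_k$.

On these components $A<L^k$. By (8), the terms with $b=s$ or $b'=s'$ are $O(L^{M-1})$. If $b>s$, then $b-1\in J_k$ and $b\notin J_k$, which forces $A(b)<L^{k-1}$. Likewise, $b'<s'$ forces $A(b'-1)<L^{k-1}$. So each remaining endpoint contributes $O(L^{k-1})$. There are $O(1+|J|/L^k)$ of them, which proves (10).

*Step 4: tags within a level.* At level $1$, use the tag $\eta$. There $|w_j|\le2\delta$ for $j\in F$, so (a) holds. These instants contribute zero to the sums in (6) and (10).

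Now let $k\ge2$. The instants of level $k$ form $O(1+|J|/L^k)$ intervals. For each $j\in F$, the set $\{t\in J:\tau_j(t)\ge L^{k-1}\}$ has $O(1+|J|/L^{k-1})$ components, because the age restarts from $1$ between two of them. Cut at all these endpoints. By (9), this partitions level $k$ into $O(1+|J|/L^{k-1})$ intervals $I=[b,b')$, on each of which some fixed $j\in F$ has age at least $L^{k-1}$ throughout. Since $L^{k-1}>1$, this coordinate has a constant sign $\sigma\ne0$ on $I$.

On $I$ we have $|w_j-\sigma k\delta|\le\delta$, and $|w_i|\le(k+1)\delta$ for $i\in F$. By (7) and the choice of $\delta$, condition (5) holds on $I$ for the triple $(F\setminus\{j\},\eta+\sigma z_k\mathbf e_j,z_k)$ with radius $\rho(z_k)$. Take the tags supplied by induction. Adding $z_k$ times (2) to their inequality (6) gives
$$z_k\big(X(b')-X(b)\big)\le\sum_{t\in I}(\theta(t)-\eta)^Tr(t)+E_I+2D,\tag{11}$$
where $E_I=O\big(T^{-\rho(z_k)}(|I|+T^{z_k})\big)$.

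Now $\rho(z_k)\ge\delta$, and (7) gives $z_k-\rho(z_k)\le(k-2)\delta$. Therefore
$$E_I+2D+2=O\big(|I|/L+L^{k-2}\big).$$
Summed over the intervals of level $k$, this is $O(|J|/L+L^{k-2})=O(E_0)$. Summing (11) over all intervals and levels, and using (10), proves (6). The tag changes at most $E_I+2$ times inside or at the ends of each $I$, which proves (b). ∎

### B. Proofs of Theorems IV.1 and IV.4

Since $P$ has finitely many vertices, each $\theta$ has a radius $g(\theta)\in(0,1/4]$ such that $\|w-\theta\|_\infty\le g(\theta)$ implies both of the following:

- every maximizer of $w^Tq$ over $P$ also maximizes $\theta^Tq$;
- $w_j<0$ whenever $\theta_j<0$.

Apply Lemma V.1 with this $g$. By (3), $q(t)$ maximizes $\theta(t)^Tq$ over $P$. On claims and queues $w_j(t)\ge0$, so $\theta_j(t)\ge0$. Hence
$$\theta(t)^T\big(y-q(t)\big)\le0\qquad\text{for all }y\in P^\downarrow.\tag{12}$$

Call a window *regular* if it lies in $J$ and the tag is constant on it. At most $(E+2)W$ instants of $J$ lie outside regular windows, and each contributes at most $mD$ to $\sum\theta^Tr$.

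For part i), take $J=[0,T)$. By (12), the $i$th window, if regular, contributes at most $W\operatorname{dist}(v_i^W,P^\downarrow)$. Now (c) gives (4). Small values of $T$ are covered by enlarging $C$.

For part ii), suppose that some age reaches a large integer $T$, first at time $s'$. Let $s-1$ be the last earlier time at which all ages are at most $\sqrt T$, and put $J=[s,s')$. Then $|J|\ge T/2$ and $\|x(s)\|_1\le2mD\sqrt T$.

On $J$ we have $\|w\|_\infty\ge1/2$, so $\|\theta\|_\infty\ge1/4$. By (12) and the slack, each regular window contributes at most $-W\varepsilon/4$. Thus (c) gives
$$0\le 2mD\sqrt T-\varepsilon|J|/4+CWT^{-\gamma}|J|.$$
Since $\gamma\le1/2$, this implies $T^\gamma\le CW/\varepsilon$. The bound on the state follows from (1). This proves Theorem IV.1.

For Theorem IV.4, treat all coordinates as claims. For each of the finitely many actions $a$, define the closed cone
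$$N_a=\{w\ge0: w^Tr(a,b)\le0\text{ for all }b\}.$$
At time $t$, play an action $a$ with $(\log\tau_j(t))_j\in N_a$. Choose $g(\theta)$ smaller than the sup-norm distance from $\theta$ to every $N_a$ that does not contain it. Then each tag lies in the cone of the action played, so $\theta(t)^Tr(t)\le0$. Property (c) on $[0,T)$ gives the result. ∎

### C. Upper bounds in Theorems IV.2 and IV.3

Here the rule maximizes $w(t)^Tq$ with $w_j=\sigma_jf(\tau_j)$, where $f$ depends on $T$.

Fix $t_1\le T$. A *run* of coordinate $j$ is a maximal subinterval of $[0,t_1)$ on which $\sigma_j$ is constant and nonzero. Let $1<L\le\Theta$, and let $\hat f:\mathbb N\to[0,1]$ vanish below $L$ and be at least $1/2$ from $\Theta$ on. Put $\theta_j=\sigma_j\hat f(n)$ on each run of length $n$, and $\theta_j=0$ outside runs. Let $J=[s,t_1)$ be the longest such interval, possibly empty, on which $\max_j\tau_j\ge\Theta$. Then
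$$\tfrac12\|x(t_1)\|_1\le\sum_{t\in J}\theta(t)^Tr(t)+O(\Theta+T/L).\tag{13}$$

To see this, apply (2) to the intersection of $J$ with each run of length $n\ge L$, and multiply by $\hat f(n)$. Each coordinate has at most $T/L$ such runs. The initial value of $|x_j|$ is at most $D$, except at time $s$, where it is $O(\Theta)$. Discard all terminal values except those of runs of length at least $\Theta$ that end at $t_1$. A coordinate with no such run has $|x_j(t_1)|=O(\Theta)$.

*Smooth support function.* Take
$$f(n)=\hat f(n)=[2\log n/\log T-1]^+\quad(n\le T),\qquad L=\sqrt T,\qquad\Theta=T^{3/4}.$$
For $t\in J$, the segment from $w$ to $\theta$ lies in $\{1/2\le\|\cdot\|_\infty\le1\}$. Since $q(t)=\nabla h(w)$, Taylor's theorem gives
$$\theta^Tr\le h(\theta)-\theta^T\nabla h(w)\le C\|\theta-w\|_2^2 .$$
A run of length $n$ contributes at most $4\sum_{i\le n}\log^2(n/i)/\log^2T\le8n/\log^2T$ to $\sum_t\|\theta-w\|_2^2$. So (13) gives $R_P(T)=O(T/\log^2T)$.

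*Polygon with $k$ vertices.* Let $0=\lambda_0<\dots<\lambda_M=1$ consist of $0$, $1$ and the ratios $\min_j|\nu_j|/\max_j|\nu_j|$ of the edge normals $\nu$. Then $M\le k+1$. Take $L=T^{1/(M+1)}$ and $\Theta=L^M$. Put
$$f(n)=\tfrac12(\lambda_i+\lambda_{i+1}),\qquad \hat f(n)=\lambda_i\qquad\text{if }L^i\le n<L^{i+1},\ i<M,$$
and put $f(n)=\hat f(n)=1$ if $n\ge L^M$.

Set aside the instants at which some age is less than $1/L$ times the length of its run. There are at most $2T/L$ of them. At any other $t\in J$, one coordinate has $w_j=\theta_j=\pm1$. In the other coordinate, either $w_j=\theta_j$, or $|w_j|$ is the midpoint of an interval $[\lambda_i,\lambda_{i+1}]$ with endpoint $|\theta_j|$.

Thus either $w=\theta$, or the segment $[w,\theta)$ contains no edge normal. In both cases $q(t)$ maximizes $\theta^Tq$, so $\theta^Tr\le0$. Now (13) gives $R_P(T)=O(T^{1-1/(M+1)})$. ∎

### D. Lower bound in Theorem IV.2

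We drive the state to an extreme position, and then exhibit two demands that the planner cannot tell apart in time.

Within the given open set, choose a point at which $\mathcal I=\{j:\partial_{jj}h>0\}$ has maximal size. Then $\mathcal I\ne\emptyset$. On a small closed cube $Q$ around that point, $\partial_{jj}h\ge\lambda>0$ for $j\in\mathcal I$, and $\partial_{jj}h=0$ for $j\notin\mathcal I$. By homogeneity we may assume $Q\subset[-1,1]^m$.

The maximizer $p(w)=\nabla h(w)$ is $\Lambda$-Lipschitz on $Q$ in the sup norm, for some $\Lambda\ge1$. Since the Hessian is positive semidefinite, $p_j$ is constant on $Q$ for $j\notin\mathcal I$.

Fix a small $\beta>0$. The constants $C$ below do not depend on $\beta$. For large $T$, put
$$\delta=\beta/\log T,\qquad\kappa=\beta\delta^2 .$$
Suppose that a sign rule guarantees $\|x(t)\|_1\le\kappa T/2$ for all $t\le T$. We derive a contradiction.

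*Step 1: extreme plays.* Let $G$ be a grid of mesh $\delta$ in $Q$, and restrict the demand to the finite set $p(G)$. For each $w\in G$, choose a play of length $t\le T$ that maximizes $w^Tx(t)-\kappa t$, and call its final state $x^w$. The empty play has value zero, so the chosen play has length at most $T/2$.

Prolong this play by $n\le T/2$ steps, and let $y$ be the resulting displacement. Adding the optimality inequalities for $w$ and for any $w'\in G$ gives
$$w'^Ty\le\kappa n+(w'-w)^T(x^{w'}-x^w).\tag{14}$$
With $n=0$, this shows that $x_j^w$ is nondecreasing in $w_j$.

*Step 2: a point of slow variation.* Let $\psi(\xi)=\operatorname{sgn}(\xi)\log(1+|\xi|/\delta)$. Along a grid line in direction $j$, the quantity $\psi(x_j^w)$ is monotone and bounded in modulus by $\log T$. The line has at least $c/\delta$ points. Averaging over the grid, we find an interior grid point $w$ with
$$\psi\big(x_j^{w+\delta\mathbf e_j}\big)-\psi\big(x_j^{w-\delta\mathbf e_j}\big)\le C\delta\log T=C\beta\qquad\text{for all }j.$$

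Put $b_j=\delta+|x_j^w|$. Since $\psi'(\xi)=1/(\delta+|\xi|)$, for small $\beta$ we get $|x_j^{w\pm\delta\mathbf e_j}-x_j^w|\le C\beta b_j$. By (14), every prolongation of the play for $w$ satisfies
$$(w\pm\delta\mathbf e_j)^Ty\le\kappa n+C\beta\delta b_j.\tag{15}$$

*Step 3: indistinguishable demands.* Let $i$ minimize $b_j$ over $j\in\mathcal I$. Put
$$w'=w+\delta\mathbf e_i,\qquad\Delta=p(w')-p(w),\qquad n=\lceil b_i/(4\Lambda\delta)\rceil .$$
Then $n\le2b_i/\delta\le T/2$ and $\kappa n\le2\beta\delta b_i$.

First prolong with the constant demand $p(w)$, and let $y(s)$ be the displacement after $s$ steps. We have $w^Ty(s)\ge0$, so (15) gives
$$|y_j(s)|\le C\beta b_j\le b_j/4\qquad(j\in\mathcal I,\ s\le n).\tag{16}$$

For $1\le s<n$, the vectors $x^w+y(s)$ and $x^w+y(s)+s\Delta$ have the same signs. Indeed, $\Delta_j=0$ for $j\notin\mathcal I$. If such an $s$ exists, then $b_i>4\delta$. For $j\in\mathcal I$ we then have $|x_j^w|\ge3b_j/4$, while $|y_j(s)|$ and $s|\Delta_j|$ are both at most $b_j/4$.

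By induction on $s$, the rule therefore makes the same $n$ decisions under the constant demand $p(w')$. The displacement under that demand is $y(n)+n\Delta$. By (16), $w'^Ty(n)\ge-C\beta\delta b_i$, so (15) yields
$$n\,w'^T\Delta\le C\beta\delta b_i .$$
On the other hand,
$$w'^T\Delta=h(w')-h(w)-\delta\,\partial_ih(w)\ge\lambda\delta^2/2 .$$
Hence $\lambda/(8\Lambda)\le C\beta$, which is false for small $\beta$. We conclude that $R_P(T)\ge\beta^3T/(2\log^2T)$. ∎

### E. Lower bound in Theorem IV.3

The first step of play already gives $R_P(T)\ge c$, so assume $k>52$. We show that distinct extreme points of $P$ force the state to visit distinct scales.

*Step 1: choice of demands.* If $p\in P$ is farthest, in Euclidean distance, from some point $z$, then $w=2(p-z)$ satisfies
$$w^T(p-q)\ge\|p-q\|_2^2\qquad(q\in P).\tag{17}$$
Letting $z$ tend to infinity in each direction shows that $P$ is the closed convex hull of such farthest points. So there are at least $k$ of them, and by (17) their vectors $w$ have distinct directions. After reflecting the axes, we obtain $k'\ge(k-4)/4$ pairs $(p^i,w^i)$ with both entries of $w^i$ positive. Restrict the demand to these points $p^i$.

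*Step 2: extreme plays.* Suppose that a rule guarantees error at most $R$ up to time $T$. Let $H_t(w)$ be the maximum of $w^Tx$ over the states reachable in at most $t$ steps. Put
$$\kappa=C_0R/T,\qquad C_0=1+2\sum_i\|w^i\|_\infty .$$
We may assume that $\kappa$ is smaller than a constant of our choice, since otherwise $R\ge cT$.

Let $t_0\le T$ maximize $\sum_iH_t(w^i)-\kappa t$. Then $t_0\le T/2$. Each $H_t$ is nondecreasing in $t$, so $H_{t_0+n}(w^i)\le H_{t_0}(w^i)+\kappa n$. Let $x^i$ attain $H_{t_0}(w^i)$. If a play reaching $x^i$ by time $t_0$ is prolonged by $n\le T/2$ steps with displacement $y$, then
$$(w^l)^T(x^i+y-x^l)\le\kappa n\qquad\text{for all }l.\tag{18}$$

*Step 3: comparing two plays.* Take two of these triples, $(p,w,x)$ and $(p',w',x')$, and put $\Delta=p'-p$. By (17), $w'^T\Delta>0>w^T\Delta$. Both $\Delta$ and $x'-x$ lie in the closed cone
$$Z=\{z:w'^Tz\ge0\ge w^Tz\}.$$
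Since $w$ and $w'$ are positive, every nonzero vector of $Z$ has entries of opposite signs. Hence $\min_j|z_j|\ge c\|z\|_2$ on $Z$. Name the triples so that $\Delta_1<0<\Delta_2$.

Prolong the play for $x$ with the constant demand $p$. The displacement is $y(s)=s(p-\bar q)$, where $\bar q\in P$ is the average supply. By (17) and (18),
$$\|y(s)\|_2\le\sqrt\kappa\,s .$$
Prolong the same play with the constant demand $p'$. Let $n\ge1$ be the first step at which the two prolongations show different signs, capped at $\lfloor T/2\rfloor$. The second displacement at that step is $y(n)+n\Delta$. So (18) gives
$$w'^T(x'-x)\ge n\,w'^T\Delta-C\sqrt\kappa\,n.\tag{19}$$
It follows that
$$\min_j|x'_j-x_j|\ge cn.\tag{20}$$
The left side is at most $2R\le2\kappa T$, so the cap is not reached.

*Step 4: separation of scales.* Put $L=\kappa^{-1/3}$. Partition the real line into the classes $(-1/L,1/L)$ and $\pm[L^i,L^{i+1})$, $i\ge-1$. We claim that $x$ and $x'$ lie in different classes in at least one coordinate.

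Suppose not. By (20), neither coordinate lies in the central class. Let $\mu$ be the least of the four numbers $|x_j|,|x'_j|$. Then (20) gives $n\le CL\mu$, so $\sqrt\kappa\,n\le C\kappa^{1/6}\mu$. We write $o(\mu)$ for errors of this size.

The vector $x+y(n)$ has the signs of $x$. Therefore the difference of signs at step $n$ occurs in a coordinate $j$ with
$$x_j\Delta_j<0,\qquad n|\Delta_j|\ge|x_j|-o(\mu).\tag{21}$$
Exchanging the two triples gives a coordinate $j'$ with $x'_{j'}\Delta_{j'}>0$. Since $x$ and $x'$ have the same signs, $j\ne j'$, and so $x_1x_2>0$. As $w^Tx\ge0$, both entries of $x$ are positive. Thus $j=1$ and $j'=2$.

Define $\phi(z)=z_1/|\Delta_1|+z_2/\Delta_2$. We have the identity
$$w'_2\Delta_2\,\phi(z)=w'^Tz+(w'^T\Delta)\,z_1/|\Delta_1| .$$
Apply it to $z=x'-x$, and use (19) and (21):
$$w'_2\Delta_2\,\phi(x'-x)\ge(w'^T\Delta)\,x'_1/|\Delta_1|-o(\mu)>0 .$$
Thus $\phi(x')>\phi(x)$. Exchanging both the triples and the coordinates gives $\phi(x)>\phi(x')$. This contradiction proves the claim.

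*Step 5: counting.* Since $R\le T/L^3$, at most $2\log T/\log L$ classes meet $[-R,R]$. Order the $x^i$ by increasing first coordinate. By Step 3 their second coordinates decrease, and by Step 4 at least one class changes between consecutive points. Hence
$$\frac{k-4}{4}\le k'\le\frac{4\log T}{\log L}=\frac{12\log T}{\log(1/\kappa)} .$$
Therefore $\kappa\ge T^{-48/(k-4)}\ge T^{-52/k}$, and $R\ge cT^{1-52/k}$. ∎

## VI. Illustrations

**A TU game with box constraints.** Here rule (3) separates across players. For player $i$, multiply the ages of all underpaid coalitions containing $i$. If the grand coalition is overpaid, divide by its age. Pay $i$ the upper bound if the result exceeds $1$, and the lower bound otherwise.

For example, let $\{1\}$, $\{1,2\}$ and $\{2,3\}$ be the underpaid coalitions, with ages $2$, $3$ and $5$. Let the grand coalition be overpaid with age $8$. The three ratios are $6/8$, $15/8$ and $5/8$, so only player 2 receives the upper bound. Corollary IV.1 ii) applies to the three-player example of [1], with $\mathcal A=[0,10]^3$ and independent samples. The rule uses none of that example's nominal data.

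**A switched queueing network.** Let $P$ be the convex hull of a finite set of schedules. Rule (3) selects a schedule of maximum weight, where the weight of a queue is the logarithm of the age of its busy period. By Theorem IV.1 ii), backlogs and busy periods are polynomial in the inverse slack, for every fixed single-hop network.

**Two buffers.** If $P$ is a regular $k$-gon, the minimax error is $T^{1-\Theta(1/k)}$. If $P$ is a disc, it is $\Theta(T/\log^2T)$. With numerical observations it is bounded in both cases.

## VII. Conclusions

The signs of the excesses suffice to approach the core of an unknown or drifting game at a polynomial rate. The property responsible is that the control set is a polytope, and no other convex control set has this guarantee in every network.

Three questions remain. The exponent in Theorem IV.1 comes from compactness, and its best value for TU games with a given number of players is unknown. The lower bounds concern deterministic rules, and we have not determined the effect of randomization. Finally, Corollary IV.2 ii) leaves open the case of a fixed set in dimension at least three that is not semialgebraic and has no curved part in the sense of Theorem IV.2.
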